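# A SHORT PROOF OF THE UNIFORM CONVERGENCE RATE IN ORDER-PRESERVING NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Short title.** Rates for Order-Preserving Regression.

## Abstract

Suppose each individual in a sample yields responses $Y_t$ that increase with an index $t$. Hall and Müller (2003) constructed estimators of the means $g_t(x)=E(Y_t|X=x)$ that respect this order. They outlined a proof that the error is almost surely $O\{(nh)^{-1/2}(\log n)^{1/2}+h^2\}$, uniformly in $t$ and up to the ends of the design interval. We give a short and complete proof, based on one identity and one Chernoff bound. It does not condition on the design, and does not separate interior points from boundary points. We assume independent and identically distributed data, a positive Lipschitz design density on a compact interval, two bounded derivatives of the means, an exponential moment, standard conditions on kernels and bandwidths, and bounded conditional variances. The last condition is missing from the original statement, and we show by example that it cannot simply be omitted. Without it, the same proof gives the rate with the stochastic term enlarged by a factor of order at most $\log n$. Continuity of the kernels, and the original restriction on the number of values of $t$, turn out to be unnecessary.

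**Key words:** Boundary effect, bracketing, conditional distribution, local linear estimator, monotonicity, Nadaraya-Watson estimator, reflection, strong uniform consistency.

## 1. Introduction

*1.1. Uniform rates for order-preserving estimators.* Suppose we observe data $(X_i,Y_{ti})$, for $1\le i\le n$ and $t\in\mathcal T\subseteq\mathbb R$, where $Y_{si}\le Y_{ti}$ whenever $s\le t$. The leading example is $Y_{ti}=I(Z_i\le t)$, for which the regression mean $g_t(x)$ is a conditional distribution function. One would like an estimator $\hat g_t(x)$ that is nondecreasing in $t$ and has second-order bias throughout the design interval $\mathcal I$. The Nadaraya-Watson estimator has only the first property, and the local linear estimator only the second.

Hall and Müller (2003), referred to below as HM, obtained both by adapting the reflection method of Hall and Wehrly (1991). Their main result, Theorem 3.3 of HM, asserts that under their conditions (C1), with probability 1,

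$$\sup_{t\in\mathcal T}\ \sup_{x\in\mathcal I}|\hat g_t(x)-g_t(x)|=O\{(nh)^{-1/2}(\log n)^{1/2}+h^2\},\tag{1.1}$$

where $h$ is the order of the bandwidths. Our purpose is to prove this as simply as possible.

The statement needs one correction. The moment condition in (C1) is unconditional and allows $\operatorname{var}(Y_t|X=x)$ to be unbounded, in which case (1.1) can be false; see section 3.1. We therefore prove a bound that is valid under (C1) exactly as printed, and which reduces to (1.1) when the conditional variances are bounded. This includes the case where the moment condition is read as holding uniformly conditional on $X$, the natural reading for the argument of HM.

*1.2. Existing arguments.* The only earlier proof for this estimator that we know of is the outline in section 5.4 of HM. It conditions on the design and analyzes three estimators in turn: the local linear estimator at the endpoints, the Nadaraya-Watson estimator in the interior, and, near the boundary, an auxiliary estimator obtained by reflecting through the true endpoint values. Each requires a bound for its stochastic error and another for its conditional bias, which is itself random. These bounds are attributed to moderate deviation methods, and their derivations are not written out.

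There is a large literature on uniform rates for other smoothers. Härdle, Janssen and Serfling (1988) treated kernel estimators indexed by families of responses. Einmahl and Mason (2005) used Talagrand's inequality and entropy bounds to obtain almost sure rates on interior sets, for responses that are bounded or have bounded conditional moments. Xie (2023) used empirical process theory to obtain rates in probability, up to the boundary, for local linear estimators of conditional distributions. We use none of these results.

*1.3. The source of the simplification.* The weight that a reflected observation receives at $x$ equals the weight that the original receives at the mirror image of $x$. Hence the estimator can be written, by a single formula for interior and boundary points, in terms of ordinary kernel averages and an endpoint estimate. We compare these averages directly with their unconditional means, using one Chernoff bound for all of them. No conditional bias then arises, and what remains is Taylor's theorem.

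Several ingredients are borrowed. From HM we take the pairing of each observation with its image, the use of linearity in the point of reflection, and the fact that monotonization does not increase the maximal error. (For results of the last kind see also Chernozhukov, Fernández-Val and Galichon, 2009.) The sandwich argument by which we pass from finite to infinite families is the classical bracketing device from the proof of the Glivenko-Cantelli theorem. Monotonicity in $t$ was exploited for a similar purpose by Härdle, Janssen and Serfling (1988).

## 2. Methodology

After an affine change of variable we may take $\mathcal I=[0,1]$. Throughout, $L$ and $K$ are symmetric measurable kernels with positive integrals, taking values in $[0,1]$ and vanishing off $[-1,1]$, and $K$ is nonincreasing on $[0,\infty)$. The kernels allowed by HM can be put in this form by rescaling.

The estimator is constructed in three stages.

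1. For $c=0,1$, let $\hat g_{\mathrm{LL},t}(c)$ be the local linear estimator of $g_t(c)$, with kernel $L$ and bandwidth $h_1$. Monotonize it by putting
$$\tilde g_t(c)=\sup_{s\in\mathcal T,\ s\le t}\hat g_{\mathrm{LL},s}(c).$$
This is the operation that HM describe as filling in valleys.
2. Adjoin to the data the pseudo-data $(-X_i,\,2\tilde g_t(0)-Y_{ti})$ and $(2-X_i,\,2\tilde g_t(1)-Y_{ti})$, for $1\le i\le n$.
3. Let $\hat g_t$ be the Nadaraya-Watson estimator computed from all $3n$ points, with kernel $K$ and bandwidth $h_2$.

The construction is symmetric under $x\mapsto1-x$, so it is enough to study $0\le x\le\frac12$. Write $(X,Y_t)$ for a generic observation and $E_n$ for the average over the sample. For real $x$ put

$$k_x=K\{(X-x)/h_2\}.$$

**Theorem 2.1.** *Assume $h_2<\frac12$ and $0\le x\le\frac12$. Then $0\le k_{-x}\le k_x$ and, whenever the estimator is defined,*

$$\hat g_t(x)=\frac{E_n\{(k_x-k_{-x})Y_t\}+2\tilde g_t(0)\,E_nk_{-x}}{E_n(k_x+k_{-x})}.\tag{2.1}$$

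*In particular, $\hat g_t(x)$ is nondecreasing in $t$.*

The last assertion is the order-preserving property of HM. Formula (2.1) expresses their pairing argument in closed form.

## 3. Theoretical Properties

*3.1. The need for a variance condition.* The moment assumption in (C1) is that, for some $\epsilon>0$, the quantities $E\exp[u\{Y_t-g_t(X)\}]$ are bounded for $t\in\mathcal T$ and $|u|\le\epsilon$. This does not prevent the noise from being large near a single point.

**Theorem 3.1.** *Let $\mathcal T$ have one element, let $X$ be uniform on $[0,1]$, and let $Y=\xi\log(1/|2X-1|)$, where $\xi=\pm1$ with equal probabilities, independently of $X$. Take $K(u)=L(u)=(1-u^2)_+$ and $h_1=h_2=h=n^{-1/3}$. Then conditions (C1) of HM hold, but (1.1) fails, even in probability.*

A related failure of unconditional moment assumptions, in a minimax setting, is noted by Li and Neykov (2026).

*3.2. The rate of convergence.* We impose the following conditions. In them $\epsilon>0$ is fixed, and $\mathcal T$ may depend on $n$ provided the bounds do not.

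**(a)** For each $t$ the pairs $(X_i,Y_{ti})$ are independent and distributed as $(X,Y_t)$. The variable $X$ has a density $f$ that vanishes off $\mathcal I$, and is Lipschitz and bounded away from 0 on $\mathcal I$.

**(b)** The functions $g_t$, $g_t'$ and $g_t''$ are bounded uniformly in $x$ and $t$, and $\sup_tE\exp(\epsilon|Y_t|)<\infty$.

**(c)** For $j=1,2$, we have $h_j\to0$ and $n^{1-\epsilon}h_j\to\infty$.

**(d)** The size of $\mathcal T$ is bounded by a polynomial in $n$.

All four are implied by (C1). In particular, since $g_t$ is bounded, the two forms of the moment condition are equivalent. We do not need the further requirements in (C1) that the kernels be Hölder continuous, that $f$ have two derivatives, and that $n^\epsilon h_j\to0$.

To measure the local size of the responses, let $\sigma_n$ be the least number, not less than 1, such that

$$E\{Y_t^2\,I(X\in J)\}\le\sigma_n^2\,|J|\tag{3.1}$$

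for all $t\in\mathcal T$ and all intervals $J$ of length $|J|\ge1/n$. Put

$$\delta_j=\sigma_n(nh_j)^{-1/2}(\log n)^{1/2},\qquad j=1,2.$$

**Theorem 3.2.** *Assume (a)–(d). Then with probability 1,*

$$\sup_{t\in\mathcal T}\ \sup_{x\in\mathcal I}|\hat g_t(x)-g_t(x)|=O(\delta_1+\delta_2+h_1^2+h_2^2).\tag{3.2}$$

*Moreover $\sigma_n=O(\log n)$. If $\operatorname{var}(Y_t|X=x)$ is bounded uniformly in $t$ and $x$ then $\sigma_n=O(1)$, so that (1.1) holds when $h_1$ and $h_2$ are both of order $h$.*

*3.3. Application to distribution function estimation.* For conditional distributions the natural index set is the real line, which (d) excludes. The ordering of the responses allows us to drop that condition.

**Theorem 3.3.** *Theorem 3.2 remains true without condition (d).*

For example, let the pairs $(X_i,Z_i)$ be independent and identically distributed, and take $Y_{ti}=I(Z_i\le t)$ and $\mathcal T=\mathbb R$. Suppose that $f$ is as in (a), that $h_1=h_2=h$ satisfies (c), and that the first two $x$-derivatives of $F(t|x)=P(Z\le t|X=x)$ are uniformly bounded. Then the estimator of $F(t|x)$ satisfies (1.1), with the supremum taken over all real $t$. No smoothness in $t$ is required.

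## 4. Theoretical arguments

The proof of the main result consists of sections 4.1 and 4.3. Below, $C$ denotes a generic positive constant, and $n$ is assumed to be sufficiently large.

*4.1. Proof of Theorem 2.1.* At $x$, the point with abscissa $X$ has weight $k_x$. Its image at $-X$ has weight $k_{-x}$, and its image at $2-X$ has weight 0, because $2-X-x\ge\frac12>h_2$. This gives (2.1). Since $|X-x|\le X+x$, unimodality of $K$ implies $k_{-x}\le k_x$. Thus (2.1) is a combination of the nondecreasing functions $t\mapsto Y_{ti}$ and $t\mapsto\tilde g_t(0)$, with nonnegative coefficients that do not depend on $t$. ∎

*4.2. Proof of Theorem 3.1.* Here $g\equiv0$ and $Ee^{|Y|/2}=\int_0^1u^{-1/2}\,du=2$. The other parts of (C1) are immediate.

Let $N$ be the number of $X_i$ with $|X_i-\frac12|<h$. With probability tending to 1, we have $1\le N\le3nh$. Pseudo-data receive no weight at $x=\frac12$, so

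$$G\equiv\hat g(\tfrac12)=\sum_iw_i\,\xi_i\log(1/|2X_i-1|),$$

where the $w_i$ depend only on the design, sum to 1, and vanish except at those $N$ points. Hence $\sum w_i^2\ge1/N$. Conditional on the design, $G$ is a weighted sum of independent signs, with variance $s^2\ge N^{-1}\log^2\{1/(2h)\}$ and fourth moment at most $3s^4$.

The Paley-Zygmund inequality states that $P(U>\theta EU)\ge(1-\theta)^2(EU)^2/EU^2$ for $U\ge0$ and $0<\theta<1$. Applying it conditionally, with $U=G^2$ and $\theta=\frac14$, gives $|G|>s/2$ with probability at least $3/16$. Therefore, for some $c>0$,

$$\liminf_{n\to\infty}P\big(|G|>c\,n^{-1/3}\log n\big)\ge3/16.$$

This is incompatible with (1.1), whose right-hand side is $O\{n^{-1/3}(\log n)^{1/2}\}$. ∎

*4.3. Proof of Theorem 3.2.* We first bound $\sigma_n$. According as $|Y_t|$ does or does not exceed $(2/\epsilon)\log n$, one of the two terms on the right below is at least $Y_t^2$:

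$$Y_t^2\le n^{-1}Y_t^2e^{\epsilon|Y_t|/2}+\{(2/\epsilon)\log n\}^2.$$

Multiplying by $I(X\in J)$ and taking expectations shows that $\sigma_n=O(\log n)$. In particular $\delta_1,\delta_2\to0$, by (c). If the conditional variances are bounded then so is $E(Y_t^2|X)$, and $\sigma_n=O(1)$.

The following lemma is the only probability estimate we need.

**Lemma.** *Let $v=v_n$ satisfy $n^{1-\epsilon}v\to\infty$. For each $n$ consider polynomially many variables $W$, each observed in $n$ independent copies and satisfying $EW^2\le Cv$ and $Ee^{\epsilon|W|}\le C$. Then with probability 1,*

$$\max_W|(E_n-E)W|=O\{(n^{-1}v\log n)^{1/2}\}.$$

*Proof.* Put $\lambda=\{(\log n)/(nv)\}^{1/2}$ and fix $m>2/\epsilon$, so that $\lambda^m=O(1/n)$ and eventually $\lambda\le\epsilon/2$. Considering $|z|\le1$ and $|z|>1$ separately, we see that

$$e^z\le1+z+z^2+|z|^me^{|z|}$$

for all real $z$. Take $z=\pm\lambda W$. Since $\lambda^2v=n^{-1}\log n$ and $E(|W|^me^{\epsilon|W|/2})$ is bounded, there is a constant $C_1$ for which

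$$Ee^{\pm\lambda W}\le\exp(\pm\lambda EW+C_1n^{-1}\log n).$$

By independence and Markov's inequality,

$$P\{n\lambda|(E_n-E)W|>A\log n\}\le2n^{C_1-A}.$$

For large $A$ these bounds are summable over $W$ and $n$, and the Borel-Cantelli lemma applies. ∎

**Step 1: Replacing averages by means.** Put $l_j=(X/h_1)^jL(X/h_1)$ for $j=0,1,2$. We claim that with probability 1,

$$(E_n-E)(l_jV)=O(h_1\delta_1),\qquad(E_n-E)(k_xV)=O(h_2\delta_2),\tag{4.1}$$

uniformly in $j$, in $|x|\le\frac12$, and in $V\in\{1\}\cup\{Y_t:t\in\mathcal T\}$. Splitting $Y_t$ into its positive and negative parts, we may assume $V\ge0$.

Suppose $w$ is a function of $X$ that takes values in $[0,1]$ and vanishes off an interval of length $3h_r$, where $r=1$ or 2. By (3.1), $E\{(wV)^2\}\le C\sigma_n^2h_r$. The lemma, with $v=\sigma_n^2h_r$, then gives $(E_n-E)(wV)=O(h_r\delta_r)$, uniformly over $V$ and any polynomially many such $w$. This proves the first part of (4.1).

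For the second, put $\rho=n^{-2}$ and let $z$ be a multiple of $\rho$ nearest to $x$. There are $O(n^2)$ such $z$. By unimodality,

$$\underline k_z\equiv K\Big(\frac{|X-z|+\rho}{h_2}\Big)\ \le\ k_x\ \le\ K\Big(\frac{(|X-z|-\rho)_+}{h_2}\Big)\equiv\overline k_z.$$

The preceding paragraph applies to the weights $\underline k_z$ and $\overline k_z$, so

$$|(E_n-E)(k_xV)|\le O(h_2\delta_2)+E\{(\overline k_z-\underline k_z)V\}.$$

As functions of $X$, these weights are obtained from $k_z$ by deleting or inserting a central strip of width $2\rho$. Their Lebesgue integrals therefore differ by at most $4\rho$. By the Cauchy-Schwarz inequality the last expectation is $O(\rho^{1/2})=O(1/n)=O(h_2\delta_2)$. This proves (4.1).

The rest of the argument is deterministic. Fix a realization for which (4.1) holds. All bounds below are uniform in $t$ and $x$.

**Step 2: The point of reflection.** Put

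$$R_t=Y_t-g_t(0)-g_t'(0)X,\qquad S_j=h_1^{-1}E_nl_j,\qquad T_j=h_1^{-1}E_n(l_jR_t).$$

Subtracting a line from the responses subtracts it from the least squares fit. The normal equations therefore give

$$\hat g_{\mathrm{LL},t}(0)-g_t(0)=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}.$$

By (4.1), $S_j\to f(0)\int_0^1u^jL(u)\,du$, so the denominator has a strictly positive limit, by the Cauchy-Schwarz inequality. Since $l_jX=h_1l_{j+1}$ and $|E(R_t|X)|\le CX^2$, (4.1) also gives $T_j=O(\delta_1+h_1^2)$ for $j=0,1$. Hence

$$\eta\equiv\sup_t|\hat g_{\mathrm{LL},t}(0)-g_t(0)|=O(\delta_1+h_1^2).$$

The continuous functions $g_t$ inherit the order of the responses. Consequently

$$g_t(0)-\eta\ \le\ \tilde g_t(0)\ \le\ \sup_{s\le t}g_s(0)+\eta\ =\ g_t(0)+\eta.\tag{4.2}$$

**Step 3: The final estimator.** Let $0\le x\le\frac12$, write $h=h_2$, and put

$$D=(k_x-k_{-x})Y_t+2k_{-x}\,g_t(0)-(k_x+k_{-x})\,g_t(x).$$

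From (2.1), (4.2) and the inequality $2k_{-x}\le k_x+k_{-x}$,

$$|\hat g_t(x)-g_t(x)|\le\eta+\frac{|E_nD|}{E_nk_x}.\tag{4.3}$$

Since $[x,x+h]\subseteq\mathcal I$, we have $Ek_x\ge h\,(\inf_{\mathcal I}f)\int_0^1K$. By (4.1), therefore, $E_nk_x\ge Ch$. Again by (4.1), $E_nD=ED+O(h\delta_2)$. It remains to show that $ED=O(h^3)$.

In $ED$ we may replace $Y_t$ by $g_t(X)$. Each of the arguments $X$ and $0$ of $g_t$ lies within $h$ of $x$ whenever its coefficient in $D$ is nonzero. Replacing $g_t$ by its tangent line at $x$ thus changes $ED$ by $O(h^2Ek_x)=O(h^3)$. The constant terms cancel, and the slope $g_t'(x)$ is multiplied by

$$E\{k_x(X-x)+k_{-x}(-X-x)\}=\int_{x-h}^{x+h}K\Big(\frac{u-x}{h}\Big)(u-x)\,f(|u|)\,du.$$

With $f(x)$ in place of $f(|u|)$ this integral vanishes, by symmetry of $K$. As $f(|u|)$ is Lipschitz on $[-1,1]$, the integral is $O(h^3)$.

The right-hand side of (4.3) is therefore $O(\delta_1+h_1^2+\delta_2+h_2^2)$. The same holds on $[\frac12,1]$ by symmetry, and (3.2) follows. ∎

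*4.4. Proof of Theorem 3.3.* Condition (d) was used only to prove (4.1) for $V=Y_t$. Divide $\mathcal T$ into $O(n)$ classes according to the integer part of $nEY_t$. For each class let $\underline Y$ and $\overline Y$ be the infimum and supremum of $Y_t$ over that class.

Because the responses are ordered, $\underline Y$ and $\overline Y$ are limits along nonrandom monotone sequences of indices. The pairs $(X_i,\underline Y_i)$ are therefore independent and identically distributed, as are the pairs $(X_i,\overline Y_i)$. By Fatou's lemma, $\underline Y$ and $\overline Y$ satisfy (3.1) and the exponential moment bound in (b). Step 1 thus gives (4.1) for these $O(n)$ variables. By monotone convergence, $E(\overline Y-\underline Y)\le1/n$.

If $w$ is any of the weights $l_j$ or $k_x$, then $0\le w\le1$ and $w\underline Y\le wY_t\le w\overline Y$ for each $t$ in the class. Hence

$$|(E_n-E)(wY_t)|\le\max\{|(E_n-E)(w\underline Y)|,\ |(E_n-E)(w\overline Y)|\}+1/n.$$

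Since $1/n=O(h_r\delta_r)$ for $r=1,2$, this proves (4.1) for all $t\in\mathcal T$. Steps 2 and 3 are unchanged. ∎

## 5. Concluding remarks

The nonlinearity of the Hall-Müller estimator is confined to the two points of reflection, and by (4.3) their errors pass to the final estimator without amplification. Everything else is a ratio of ordinary kernel averages. Independence enters only through (4.1), so the rest of the proof applies to any sampling scheme for which those bounds can be verified.

We have not considered the integrated squared error, which is the subject of Theorem 3.4 of HM. Nor does our lemma reach bandwidths as small as $n^{-1}\log n$, which lie outside (C1) but are accessible, for bounded responses in the interior, to the methods of Einmahl and Mason (2005).
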